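# The Convergence Radius of Fast Alternating Minimization for Structured Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary sparsifying transforms are commonly learned by alternating between hard thresholding and a Procrustes update. Ravishankar, Ma, and Needell proved that this algorithm recovers the generating transform from a sufficiently close initialization, and left the largest permissible distance unspecified. For their Gaussian coefficient model, the distance their proof allows tends to zero as the training set grows. In this work, we show that in dimension $n$, with linear sparsity and at least polynomially many samples, the true radius in this model is $n^{-1/2+o(1)}$. We construct spurious local minima within distance $n^{-1/2}e^{O(\sqrt{\log n})}$ of the generating transform. The region containing them traps an open set of initializations, however much data is available. We also prove exact recovery from every initialization within distance $n^{-1/2}(\log n)^{-4}$.

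## I. Introduction

Many signals are sparse in a suitable basis, and such a basis can be learned from examples. The learning problem is non-convex, so most recovery guarantees for alternating methods assume a good initialization. The strength of such a guarantee depends on how large the initial error may be.

Several works give sufficient radii. Agarwal et al. [4] obtain an atom-wise radius of order $1/s^2$ at small sparsity $s$, using $\ell_1$ sparse coding. Ruetz and Schnass [5] obtain an inverse logarithmic atom-wise radius for two thresholding-based methods. Liang et al. [6] obtain a Frobenius radius of order $s^{-1/2}$ for orthogonal dictionaries and a fixed threshold. The results in [5], [6] need the nonzero coefficients to be bounded away from zero. Some other objectives have no spurious local optima at all, including a smoothed $\ell_1$ objective on the sphere [7] and the $\ell_4$ norm on the orthogonal group [8], [9].

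In this work, we study the problem considered by Ravishankar, Ma, and Needell [1]. Given training data $P\in\mathbb R^{n\times N}$, it is
$$
\min_{W,Z}\ \|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=I,\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j. \tag{1}
$$
Let $H_s$ keep the $s$ entries of largest magnitude in each column, with ties going to the smaller index.

> **Algorithm 1.** Given $W^0$, for $t=1,2,\dots$ set $Z^t=H_s(W^{t-1}P)$, compute a singular value decomposition $Z^tP^T=V\Sigma U^T$, and set $W^t=VU^T$.

General convergence properties of such schemes are studied in [3]. For data with $W^*P=Z^*$, the paper [1] proves linear convergence to $W^*$ from a radius below half the smallest nonzero entry of the normalized columns of $Z^*$. Its full version [2] shows that this quantity is of order $s^{-1/2}$ for certain distributions bounded away from zero. However, the conjecture and the experiments in [1] use Gaussian coefficients, for which it is of order $1/(Ns^{3/2})$.

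Here, we determine how far the radius can be improved in the Gaussian model. Let $\epsilon^*$ be the supremum of all $\epsilon$ such that $\|W^0-W^*\|_F\le\epsilon$ implies $W^t\to W^*$. For $s$ proportional to $n$ and $N$ at least a fixed power of $n$, we prove that with high probability
$$
n^{-1/2}(\log n)^{-4}\ \le\ \epsilon^*\ \le\ n^{-1/2}e^{C\sqrt{\log n}}. \tag{2}
$$
To our knowledge, neither a vanishing upper bound nor a lower bound independent of $N$ was known for this model.

The upper bound rests on the following mechanism. A Gaussian signal has nonzero entries of size about $1/n$. When a wrong transform creates a few extra nonzeros, thresholding can discard these tiny entries instead, so the objective has a plateau. The plateau carries thin ridges where $2\times2$ minors of $WW^{*T}$ vanish. A minor and its transpose vanish on slightly different hypersurfaces, and we use this difference to fence off a region close to $W^*$. The fence uses repeated doubling to encode an exponentially small number by few sign conditions. That general device is familiar from the realization of order types [10].

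## II. Convergence Analysis

### A. Notation

Matrix norms and inner products are Frobenius, and $\mathbb O(n)$ is the orthogonal group. An *off-diagonal minor* of $Q$ is $Q_{ij}Q_{i'j'}-Q_{ij'}Q_{i'j}$ with $i,i',j,j'$ distinct. An index is *dropped* if $H_s$ does not keep it.

Positive constants $c,C$ depend only on $\theta_0$ below, and $n$ is sufficiently large in terms of $\theta_0$. We put $\lambda=\log n$ and call a quantity *negligible* if it is $n^{-\omega(1)}$. For instance, a centered Gaussian exceeds $\lambda$ standard deviations with negligible probability. By Cauchy–Schwarz, events of negligible probability contribute negligibly to all expectations below.

### B. Assumptions

- $(A_1)$ **Generative model:** $W^*P=Z^*$ with $W^*\in\mathbb O(n)$.
- $(A_2)$ **Gaussian coefficients:** The columns of $Z^*$ are independent copies of a vector $z$. Its support $S$ is a uniformly random $s$-set, and its nonzero entries are independent standard Gaussians.
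- $(A_3)$ **Linear sparsity:** $\theta=s/n\in[\theta_0,1-\theta_0]$ for a fixed $\theta_0>0$.
- $(A_4)$ **Sample size:** $N\ge n^{C_0}$ for a sufficiently large absolute constant $C_0$.

Assumption $(A_2)$ is the model of [1, Conjecture 1], up to a scaling that does not affect $W^t$. Replacing $W$ by $WW^{*T}$, we take $W^*=I$ in all proofs.

For $y=Wz$, write $r=y-H_s(y)$ and $\ell(y)=\|r\|^2$, and set
$$
L(W)=\mathbb E\,\ell(y),\qquad G(W)=\mathbb E\,rz^T,\qquad p=\frac{s(n-s)}{n(n-1)}.
$$
Hats denote averages over the training set, and $\hat\Sigma=\hat{\mathbb E}\,zz^T$. Thus $N\hat L(W)$ is the objective of (1) minimized over $Z$.

### C. Main Results and Proofs

Theorem II.1 gives the upper bound in (2), and Theorem II.2 gives the lower bound. Both use the next two lemmas.

**Lemma 1.** *With probability at least $1-1/n$, the following hold for all $W\in\mathbb O(n)$.*

*(a) Each of $\|\hat G-G\|$, $|\hat L-L|$ and $\|\hat\Sigma-\theta I\|$ is at most $n^{-100}$.*

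*(b) If $E=W-I$ has $\|E\|\le n^{-10}$, then $\|\hat G-pE\|\le\|E\|/n$.*

*Proof.* We have $G_{ij}=\sum_lW_{il}\,\mathbb E[z_lz_j1_{\{i\text{ dropped}\}}]$ and $L=\langle G,W\rangle$. Whether $i$ is dropped depends only on the signs of the linear forms $y_i\pm y_j$. So these events, as $W$ varies, form a class of VC dimension $O(n^3)$. For a class of sets $\mathcal C$ of VC dimension $v$ and $f\in L^2$,
$$
\mathbb E\sup_{\mathcal A\in\mathcal C}\big|(\hat{\mathbb E}-\mathbb E)f1_{\mathcal A}\big|\le C\|f\|_{L^2}\sqrt{v/N}
$$
by [11, Theorems 2.6.7 and 2.14.1]. Markov's inequality gives (a).

Call $z$ bad if $\min_{j\in S}|z_j|\le2n^{-10}\|z\|$. Then $\mathbb E\|z\|^21_{\rm bad}\le Cn^{-6}$. By Chebyshev's inequality, we may assume that this mean and all the means $\mathbb E[z_lz_j1_{\{i\notin S\}}]=p1_{\{l=j\ne i\}}$ are within $n^{-100}$ of their empirical versions. If $z$ is not bad, then $r=(Ez)_{S^c}$. For every $z$, both vectors have norm at most $\|E\|\|z\|$. Since the diagonal of $E$ has norm at most $\|E\|^2$, (b) follows. ∎

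From now on we work on the event of Lemma 1.

**Lemma 2.** *Let $W\in\mathbb O(n)$ have $\hat L(W)\le c$. Let $W^+$ be the next iterate, and put $\Delta=W^+-W$. Then:*

*(a) $\|\Delta\|^2\le C(\hat L(W)-\hat L(W^+))$.*

*(b) $(\Delta\hat\Sigma+\hat G(W))W^{+T}$ is symmetric.*

*(c) A path in $\mathbb O(n)$ on which $\hat L\le\hat L(W)$ joins $W$ to $W^+$.*

*Proof.* The update is the polar decomposition $W\hat\Sigma-\hat G=W^+B$. Here $B\succeq(\theta/2)I$, because $\|\hat G\|^2\le\hat L(W)$. Part (b) follows from $\Delta\hat\Sigma+\hat G=W^+(\hat\Sigma-B)$.

The function $f(V)=\hat{\mathbb E}\|Vz-H_s(Wz)\|^2$ dominates $\hat L(V)$, with equality at $W$. On $\mathbb O(n)$,
$$
f(V)-f(W^+)=\operatorname{tr}\big[B(V-W^+)^T(V-W^+)\big].
$$
This gives (a). Since $\Delta$ is small, $W=W^+e^K$ with $K$ small and skew. Along $V=W^+e^{aK}$, the right side equals $\operatorname{tr}[B(2I-e^{aK}-e^{-aK})]$, which is nondecreasing for $a\in[0,1]$. This gives (c). ∎

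**Theorem II.1.** *Under $(A_1)$–$(A_4)$, there are an open set $\mathcal U\subset\mathbb O(n)$ and a point $W^\circ\in\mathcal U$, not depending on $N$ or $Z^*$, with*
$$
n^{-1/2}\le\|W-W^*\|\le n^{-1/2}e^{C\sqrt{\log n}}\qquad\text{for all }W\in\mathcal U,
$$
*such that the following hold with probability at least $1-1/n$.*

1. *If $W^0\in\mathbb O(n)$ and $\|W^0-W^\circ\|\le n^{-4}$, then all iterates of Algorithm 1 lie in $\mathcal U$.*
2. *Problem (1) has a local minimizer with $W\in\mathcal U$ and positive objective value.*

The proof perturbs only a $k\times k$ block of the identity. Set
$$
k=\lceil C_1\sqrt{\log n}\rceil,\qquad \zeta=2^{-C_2k},\qquad \delta=2^{-J-1}\in[n^{-1/2}\zeta^{-5},\,2n^{-1/2}\zeta^{-5}),
$$
where $J$ is an integer and $C_1$ is large. The integer $C_2$ is chosen so that $\mathbb P(S\cap[k]=T)\ge\sqrt\zeta$ for every $T\subset[k]$.

We write $O^*(\cdot)$ for a bound up to a factor $Ck^C$. Note that $O^*(\sqrt\zeta)=o(1)$, $\zeta=n^{-o(1)}$, and $\delta=n^{-1/2+o(1)}$. We first construct a region in $\mathbb O(k)$, then show that the objective is higher on its boundary, and finally pass to $\mathbb O(n)$.

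**Lemma 3.** *There are an open set $\Omega\subset\mathbb O(k)$ and a point $Q^\circ\in\Omega$ with these properties.*

*(a) Every $Q\in\overline\Omega$ has $\|Q-I\|\le3k\delta$ and $(1-\zeta)\delta\le|Q_{ij}|\le3\delta$ for $i\ne j$.*

*(b) Every $Q\in\partial\Omega$ has either a row whose off-diagonal entries all have magnitude at least $1.3\delta$, or an off-diagonal minor of size $O^*(\delta^{7/2})$.*

*(c) $|Q^\circ_{ij}|\le(1+2\zeta)\delta$ for $i\ne j$, and all off-diagonal minors of $Q^\circ$ have magnitude at least $c\delta^3\zeta^9$.*

*Proof.* **Coordinates.** Take $D\in[\delta/2,2\delta]^k$ and a symmetric array $(b_{ij})_{i\ne j}$ with $b_{2k}=0$ and $b_{1j}=0$ for all $j$. Put
$$
X_{ij}=\operatorname{sgn}(j-i)e^{b_{ij}},\quad X_{ii}=0,\qquad A_{ij}=\sqrt{D_iD_j}\,X_{ij},\qquad Q=e^A .
$$
Below, subscripts are read modulo $k$. A *cell* is an unordered pair $\{i,j\}$ with $j-i\not\equiv0,\pm1$. Its value is
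$$
m_{ij}=b_{ij}+b_{i+1,j+1}-b_{i,j+1}-b_{i+1,j}.
$$
There are $k(k-3)/2$ cells and equally many free entries of $b$. For $2\le i<j\le k$, telescoping gives
$$
b_{ij}=-\sum_{u=2}^{i-1}m_{uk}-\sum_{u=1}^{i-1}\sum_{v=j}^{k-1}m_{uv}.
$$
Also $A$ determines $D$, since $b$ vanishes on the triangle $1,2,k$ and on the first row. Hence $(D,m)$ are local coordinates on $\mathbb O(k)$. Put $x=\max|m_{ij}|$, so that $b=O^*(x)$. We only use the range $\sqrt\delta\le x\le\zeta^2$.

*Row $i$* of cells consists of the cells containing $i$. For $i+2\le j<j'\le i+k-1$, the *strip* $R=(i;j,j')$ consists of the cells $\{i,v\}$ with $j\le v<j'$. Let $m(R)$ be the sum of their values. Define
$$
M^+(R)=\log\frac{Q_{ij}Q_{i+1,j'}}{Q_{ij'}Q_{i+1,j}},
$$
and define $M^-(R)$ in the same way from $Q^T$. The ratios are positive, and $M^\pm$ are additive under concatenation of strips. If $M^\pm(R)=0$, an off-diagonal minor vanishes.

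**An expansion.** Put
$$
\alpha_l=(b_{i+1,l}-b_{il})-(b_{i+1,j}-b_{ij}),\qquad \gamma_l=(b_{lj'}-b_{lj})-(b_{ij'}-b_{ij}).
$$
We claim that
$$
M^\pm(R)=m(R)\pm h(R)+O^*(\delta|m(R)|+\delta^2), \tag{3}
$$
where, up to a factor $1+O^*(x)$ in each summand,
$$
h(R)=\sum_{j<l<j'}D_l\alpha_l+\frac12\sum_{i+2\le l<j}D_l\alpha_l\gamma_l-\frac12\sum_{j'<l<i+k}D_l\alpha_l\gamma_l. \tag{4}
$$
Indeed, $Q=I+A+A^2/2+O^*(\delta^3)$ gives
$$
\log|Q_{uv}|=\tfrac12\log(D_uD_v)+b_{uv}+\sum_l\frac{D_lX_{ul}X_{lv}}{2X_{uv}}+O^*(\delta^2), \tag{5}
$$
and the sum is antisymmetric in $u,v$. Conjugation by a signed cyclic shift preserves the sign pattern of $X$, so we may take $i=1$. The index $l$ contributes to $M^+(R)$ the amount
$$
\frac{D_l}2\left[X_{lj}\Big(\frac{X_{1l}}{X_{1j}}-\frac{X_{2l}}{X_{2j}}\Big)-X_{lj'}\Big(\frac{X_{1l}}{X_{1j'}}-\frac{X_{2l}}{X_{2j'}}\Big)\right].
$$
For $l\in\{1,2,j,j'\}$ this is $O(\delta|m(R)|)$. For other $l$, up to the same error, it equals
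$$
\frac{D_l}2X_{1l}(1-e^{\alpha_l})\Big(\frac{X_{lj}}{X_{1j}}-\frac{X_{lj'}}{X_{1j'}}\Big).
$$
Up to a factor $1+O^*(x)$, the last parenthesis is $-2$ for $j<l<j'$, is $-\gamma_l$ for $l<j$, and is $\gamma_l$ for $l>j'$. This proves the claim.

For $j<l<j'$, the number $\alpha_l$ is a partial sum of the values in $R$. Since $\delta\le x^2$, it follows that
$$
M^\pm(R)=m(R)+O^*\Big(\delta\sum_{\mathsf c\in R}|m_{\mathsf c}|+\delta x^2\Big). \tag{6}
$$

**The defining conditions.** Write $[i,d]$ for the cell $\{i,i+d\}$. Its neighbors are $[i,d\pm1]$, $[i+1,d-1]$ and $[i-1,d+1]$, when these are cells. Every cell $\mathsf c$ receives a sign, and $\mu_{\mathsf c}$ denotes $m_{\mathsf c}$ times that sign. The cells $[i,d]$ used in items 1–4 below have $d<k/2$ and receive the sign $(-1)^d$.

A *link* $\mathsf c\to\mathsf c'$ between neighbors of opposite sign is the inequality $\mu_{\mathsf c'}<\mu_{\mathsf c}$. Every inequality in the $\mu$'s below has the form $\pm m(R)>0$ for a strip $R$. **We impose it in the form $\pm M^+(R)>0$.** Let $a=\lfloor k/2\rfloor$, $w=\lfloor k/5\rfloor$ and $a'=a+w$.

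1. *Small cells.* Going once around the circle, impose
$$[a+1,4]\to[a+1,5]\to[a+2,4]\to\cdots\to[a,4]\to[a,5].$$

2. *Amplifiers.* Let $\mathcal T_u$ be the triangle of cells $\{i,j\}$ with $u\le i$ and $i+6\le j\le u+w+6$. An amplifier of gain $2^g$ consists of the link $[u,5]\to[u,6]$ and a self-avoiding path of links in $\mathcal T_u$ from $[u,6]$ to $[u+w,6]$, with $g$ links replaced by doublings.

   To replace $\mathsf c\to\mathsf c'$ by a doubling, let $\mathsf c_\pm$ and $\mathsf c'_\pm$ be the neighbors of $\mathsf c$ and $\mathsf c'$ on the two sides of the link, and impose
$$\mathsf c\to\mathsf c_\pm\to\mathsf c'_\pm,\qquad \mu_{\mathsf c'}<\mu_{\mathsf c'_+}+\mu_{\mathsf c'_-}.$$
   The four extra cells must lie in $\mathcal T_u$ and be otherwise unused. A path sweeping back and forth along every fourth row of a square of side $\lfloor w/3\rfloor$ has room for $ck^2$ doublings. This exceeds $J$ when $C_1$ is large.

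   Place an amplifier of gain $2^J$ in $\mathcal T_a$, and one of gain $2^J\zeta^3$ in the disjoint triangle $\mathcal T_{1-w}$.

3. *Large cells.* Impose $\mu_{[a',3]}<\mu_{[a',4]}-\mu_{[a',5]}+\mu_{[a',6]}$ and the links $[i,3]\to[i+1,2]$ for $a'\le i\le a'+k-2$. For every $i$, also impose
$$M^+(i;i+2,i+4)>0>M^-(i;i+2,i+5). \tag{7}$$

4. *A cap on $x$.* The strip $R_*=(1;6,9)$ consists of $[1,5]$, $[1,6]$ and the new cell $[1,7]$. Impose
$$M^+(R_*)>0>M^-(R_*). \tag{8}$$

5. *Remaining cells.* Repeatedly take an unused neighbor $\mathsf c'$ of a used cell $\mathsf c$, give it the opposite sign, and impose $\mathsf c\to\mathsf c'$. Fill rows $-1,0,1,2,3$ first, using only links within the row being filled. Finally, impose $\mu_{\mathsf c}>0$ for all cells.

Let $\Omega$ be defined by these conditions together with $\delta/2<D_l<2\delta$ and $\sqrt\delta<x<\zeta^2$.

**Proof of (a) and (b).** On $\overline\Omega$ all the conditions hold weakly. By (6), a link and the sign condition give
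$$|m_{\mathsf c'}|\le(1+O^*(\delta))|m_{\mathsf c}|+O^*(\delta x^2).$$
A doubling gives the same bound with an extra factor $2$. Any chain of these steps has length at most $k^2$.

Put $f_i=m_{[i,2]}$, $g_i=m_{[i,4]}$ and $R_i=(i;i+2,i+4)$. By (4), $h(R_i)=D_{i+3}f_i+O^*(\delta x^2)$. The sign condition gives $g_i\ge-O^*(\delta x^2)$. Using (3) and additivity, (7) first shows that $m(R_i)$ and $g_i$ are $O(\delta x)$. Then, up to errors $O^*(\delta x^2)$, it reads
$$-D_{i+3}f_i\le m(R_i)\le D_{i+3}f_i-g_i.$$
Therefore
$$
m_{[i,3]}=-f_i+O(\delta x),\qquad |g_i|\le2D_{i+3}f_i+O^*(\delta x^2). \tag{9}
$$

We now bound every cell in magnitude. The cells of item 1 are at most $5\delta x$. Those of the second amplifier are at most $3\zeta^3x$, and so is $[1,7]$, since (8) forces $m(R_*)=O^*(\delta x)$. The cells of the first amplifier and the large cells are at most $2^J|m_{[a,5]}|+O^*(x^2)$. The remaining cells inherit these bounds.

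Some cell has magnitude $x$, and item 1 gives $|m_{[a,5]}|\le|g_i|+O^*(\delta x^2)$ for every $i$. Since $2^J=1/(2\delta)$, we conclude from (9) that
$$
x\le D_{i+3}f_i/\delta+O^*(x^2)\qquad\text{for every }i.
$$
As $f_i\le x$ and $D_{i+3}\le2\delta$, this yields
$$
D_l\ge(1-O^*(\zeta^2))\delta,\qquad f_i\ge x/3\qquad\text{for all }l,i. \tag{10}
$$
Part (a) now follows from (5).

Next we exclude $x=\zeta^2$. Rows $-1,\dots,3$ avoid $\mathcal T_a$. By item 5, every cell in these rows, other than the large cells $[i,2]$ and $[i,3]$, is $O(\zeta^3x)$. For $R_*$, telescoping gives
$$
\alpha_l=-\sum_{v=l}^{5}m_{1v},\qquad\gamma_l=\sum_{u=1}^{l-1}\sum_{v=6}^8m_{uv}\qquad(l<6),
$$
$$
\alpha_l=\sum_{v=6}^{l-1}m_{1v}\quad(l>6),\qquad\gamma_l=-\sum_{u=l}^{k}\sum_{v=6}^8m_{uv}\quad(l>9).
$$
With (9), we get $\alpha_l=O^*(\zeta^3x)$ unless $l\in\{4,k-1,k\}$. Moreover $\gamma_{k-1}$ and $\gamma_k$ are $O(\zeta^3x)$, while $\alpha_4=f_1+O(\zeta^3x)$ and $\gamma_4=-f_3+O(\zeta^3x)$. Thus (4) and (10) give
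$$h(R_*)\le-c\delta x^2+O^*(\delta\zeta^3x).$$
But (3) and (8) require $h(R_*)\ge-O^*(\delta^2)$. This is impossible at $x=\zeta^2$.

Only three possibilities remain on $\partial\Omega$. If some $D_l=2\delta$, the off-diagonal entries in row $l$ of $Q$ have magnitude at least $1.3\delta$. If some $M^\pm(R)=0$, an off-diagonal minor vanishes. If $x=\sqrt\delta$, then $M^+(1;5,6)=O^*(\delta^{3/2})$ by (6) and (9), and the corresponding minor is $O^*(\delta^{7/2})$. This proves (b).

**Proof of (c).** Set $D_l=(1+\zeta)\delta$ for all $l$, and $\mu_{[a+1,4]}=2\delta\zeta^4$. Proceed in the order of construction. Whenever a cell is bounded by a link, a doubling, or the first inequality of item 3, set its $\mu$ to $1-\zeta^2$ times that bound. Fix the other cells by $m(R_i)=-g_i/2$ and $m(R_*)=0$.

Then every $\mu_{\mathsf c}\ge\delta\zeta^4$. Up to factors $1+O^*(\zeta^2)$,
$$
g_i=2\delta\zeta^4,\qquad f_i=x=\zeta^4,\qquad m_{[1,6]}=\zeta^7.
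$$
By (3) and (4), the conditions (7) hold with margin $(1+o(1))\delta\zeta^5$, and (8) holds with margin $(1+o(1))\delta\zeta^7$. By (6), the other strip conditions hold with margin at least $c\delta\zeta^6$.

Now add to each cell an independent uniform variable from $[-\delta\zeta^8,\delta\zeta^8]$. By (5), the point remains in $\Omega$. For four distinct indices, $\log|Q_{ij}Q_{i'j'}/(Q_{ij'}Q_{i'j})|$ changes by a nonzero integer linear form in these variables, plus $O^*(\delta^2)$. So it lands in $[-\delta\zeta^9,\delta\zeta^9]$ with probability $O(\zeta)$. A union bound over at most $k^4$ choices gives the required $Q^\circ$. ∎

The next lemma shows that a vanishing minor raises the objective. Put $\Lambda=n^{-3}/\delta=n^{-5/2-o(1)}$ and $W^\circ=Q^\circ\oplus I$.

**Lemma 4.** *For $Q\in\overline\Omega$, we have $cn^{-2}\le L(Q\oplus I)\le O^*(n^{-2})$ and $L(Q\oplus I)\ge L(W^\circ)-O^*(\zeta\Lambda)$. For $Q\in\partial\Omega$, we have $L(Q\oplus I)\ge L(W^\circ)+\zeta\Lambda$.*

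*Proof.* Condition on $T=S\cap[k]$. The loss is zero if $T=\emptyset$ or $T=[k]$, which has probability $o(1)$. Otherwise let $\nu=k-|T|$. Then $\ell(y)$ is the sum of the $\nu$ smallest squares among the $s+\nu$ nonzero entries of $y$.

Let $u_1\le u_2\le\cdots$ be the magnitudes of the nonzero entries outside the block. They are independent of the block, and $\mathbb Eu_\nu^d=O^*(n^{-d})$ for fixed $d$. Let $v_1\ge\dots\ge v_\nu$ be the magnitudes of the $y_i$ with $i\in[k]\setminus T$. The event that $|y_j|\le u_\nu$ for some $j\in T$ affects the expected loss by $O^*(n^{-3})$. Outside it,
$$
\ell(y)=\sum_{j=1}^\nu\min(u_j,v_j)^2=\sum_{j=1}^\nu u_j^2-\Gamma,\qquad \Gamma=\sum_{j=1}^\nu(u_j^2-v_j^2)_+ .
$$
Only $\Gamma$ depends on $Q$. For a standard Gaussian $g$ and $c_0=4/(3\sqrt{2\pi})$,
$$
(1-u^2/\sigma^2)\,c_0u^3/\sigma\le\mathbb E(u^2-\sigma^2g^2)_+\le c_0u^3/\sigma. \tag{11}
$$

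If $|T|=1$, every $v_j$ is an off-diagonal magnitude of $Q$ times the same $|g|$. In this case put $\Gamma_T=c_0\sum_{j\le\nu}\mathbb Eu_j^3/\delta$.

If $|T|\ge2$, put $\Gamma_T=c_0\nu\,\mathbb Eu_\nu^3/(\delta\sqrt{|T|})$ and write
$$\Gamma=\sum_{i\in[k]\setminus T}(u_\nu^2-y_i^2)_+-\Pi.$$
Here $\Pi=0$ if $\nu=1$. Otherwise, comparing terms gives
$$
(u_\nu^2-u_{\nu-1}^2)1_{\{v_{\nu-1}\le u_{\nu-1}\}}\le\Pi\le ku_\nu^21_{\{v_{\nu-1}<u_\nu\}}. \tag{12}
$$

In both cases $\Gamma_T=O^*(\Lambda)$. Lemma 3(a) and (11) give
$$\mathbb E\Gamma\le\Gamma_T/(1-\zeta)\qquad\text{on }\overline\Omega. \tag{13}$$

At $Q^\circ$, for $|T|\ge2$, the Cauchy–Binet formula and Lemma 3(c) bound the joint density of any two entries indexed by $[k]\setminus T$ by $C/(\delta^3\zeta^9)$. Since $n\delta^2\ge\zeta^{-10}$, (12) gives
$$\mathbb E\Pi=O^*(n^{-4}\delta^{-3}\zeta^{-9})=O^*(\zeta\Lambda).$$
Together with (11), this shows that $\mathbb E\Gamma\ge\Gamma_T-O^*(\zeta\Lambda)$ at $Q^\circ$ for every $T$.

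For $Q\in\partial\Omega$, we claim that (13) improves by $c\Lambda$ for some $T$ of size two. If a row is large as in Lemma 3(b), choose $T$ avoiding its index and apply (11).

Otherwise, let rows $i,i'$ and columns $j,j'$ give a small minor, and take $T=\{j,j'\}$. Then $y_{i'}=\omega y_i+\omega'z_{j'}$ with $|\omega|\le4$ and $|\omega'|\le n^{-5/4+o(1)}$. Hence $|y_i|$ and $|y_{i'}|$ are both at most $1/n$ with probability at least $c/(n\delta)$. Independently, with probability at least $c$, both $u_{\nu-1}\ge1/n$ and $u_\nu-u_{\nu-1}\ge1/n$, since the hazard rate of $|g|$ is bounded near zero. So $\mathbb E\Pi\ge c\Lambda$ by (12), which proves the claim.

This $T$ has probability at least $\sqrt\zeta$, and $c\sqrt\zeta-O^*(\zeta)\ge\zeta$. Averaging over $T$ proves all the assertions. ∎

**Lemma 5.** *Suppose that the leading $k\times k$ block of $W\in\mathbb O(n)$ has orthogonal polar factor $Q\in\overline\Omega$, and that $E=W-Q\oplus I$ has $\|E\|\le n^{-9/8}$. Then*
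$$L(W)\ge L(Q\oplus I)+c\|E\|^2-n^{-21/8+o(1)}.$$

*Proof.* Let $\eta^2=\sum_{i>k}\sum_{j\ne i}W_{ij}^2$. The last $n-k$ rows of $E$ have total squared norm at most $2\eta^2$. In block notation, orthogonality gives $\|W_{12}\|=\|W_{21}\|\le\eta$ and $\|W_{11}-Q\|\le\|W_{21}^TW_{21}\|\le\eta^2$. Thus $\|E\|\le2\eta$.

Fix $S$. Let $\mathcal O$ consist of the indices $i>k$ outside $S$, together with $[k]$ if $S\cap[k]=\emptyset$. The vector $y^0=(Q\oplus I)z$ vanishes on $\mathcal O$. Let $y'$ be $y=Wz$ with its entries in $\mathcal O$ set to zero, and let $u=\min_{j\in S}|y_j|$. The identity
$$\ell(y)=\int_0^\infty2a\,\big(\#\{i:|y_i|>a\}-s\big)_+\,da$$
gives
$$
\ell(y)\ge\ell(y')+\sum_{i\in\mathcal O}\min(|y_i|,u)^2.
$$
For $i\in\mathcal O$, the standard deviation $\sigma_i$ of $y_i$ is at most $n^{-9/8}$. So $\min(|y_i|,u)\ge\sigma_i$ with probability at least $0.3-Cn^{-1/8}$. After averaging over $S$, the sum contributes at least $c\eta^2$.

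The loss $\ell(y')$ is the sum of $y_i^2$ over the $n-s-|\mathcal O|\le k$ smallest entries outside $\mathcal O$. Except with negligible probability, $|(Ez)_i|\le\lambda\|E_{(i,\cdot)}\|$ for all $i$, and, by a Chernoff bound, those entries are at most $\tau=\lambda^2/n$ in magnitude. Dropping the same entries from $y^0$ shows that
$$
\ell(y^0)-\ell(y')\le3\tau\lambda\sum_{i\notin\mathcal O}\|E_{(i,\cdot)}\|\,1_{\{|y_i|\le\tau\}}.
$$
The indicator has mean at most $C\tau$ for $i\in S$, and at most $C\tau/\delta$ for the at most $k$ other indices. So the right side has mean at most $C\tau^2\lambda(\sqrt n+\sqrt k/\delta)\|E\|\le n^{-21/8+o(1)}$. ∎

*Proof of Theorem II.1.* Let $\mathcal U$ consist of the $W\in\mathbb O(n)$ whose leading block has polar factor $Q\in\Omega$ with $\|W-Q\oplus I\|<n^{-9/8}$. This set is open, and Lemma 3(a) gives the stated distances.

On $\partial\mathcal U$, either $Q\in\partial\Omega$ or $\|W-Q\oplus I\|^2=n^{-9/4}$. In both cases, Lemmas 4 and 5 give $L(W)\ge L(W^\circ)+n^{-5/2-o(1)}$. By Lemma 1, the sublevel set $\{\hat L\le\hat L(W^\circ)+n^{-3}\}$ misses $\partial\mathcal U$.

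Its path component containing $W^\circ$ therefore lies in $\mathcal U$. This component contains the $n^{-4}$-ball about $W^\circ$ in $\mathbb O(n)$, because $\hat L^{1/2}$ is $1$-Lipschitz. It is invariant under Algorithm 1 by Lemma 2(c). Finally, the minimum of $\hat L$ on $\overline{\mathcal U}$ is attained in $\mathcal U$, and is at least $cn^{-2}$ by Lemmas 1, 4 and 5. ∎

The next result shows that the exponent $1/2$ is exact.

**Theorem II.2.** *Under $(A_1)$–$(A_4)$, with probability at least $1-1/n$, every $W^0\in\mathbb R^{n\times n}$ with $\epsilon=\|W^0-W^*\|\le n^{-1/2}(\log n)^{-4}$ satisfies*
$$
\|W^t-W^*\|\le C\epsilon\,\min\{1,\ e^{C(n\epsilon)^3-ct}\}\qquad\text{for all }t.
$$

At these distances thresholding need not recover the supports. We work instead with the part of the loss outside the true support, $L_{\rm off}=\mathbb E\sum_{i\notin S}r_i^2$.

**Lemma 6.** *Let $W=I+E\in\mathbb O(n)$ with $n^{-10}\le\epsilon=\|E\|\le n^{-1/2}\lambda^{-3}$, and let $A=(E-E^T)/2$. Then*
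$$
L_{\rm off}\ge\frac{c\epsilon^2}{1+n^3\epsilon^3},\qquad L\le C\lambda^6(1+n\epsilon)L_{\rm off},\qquad\|G\|^2\le CL_{\rm off}, \tag{14}
$$
$$
\langle G,AW\rangle\ge\tfrac12L_{\rm off}-\epsilon^2\|G-G^T\|. \tag{15}
$$

*Proof.* **Entries outside the support.** Fix $S$, write $\mathbb E_S$ for the conditional expectation, and let $\sigma_i^2=\mathbb E_Sy_i^2$. Then $\sigma_i\le\epsilon$ for $i\notin S$, and $\sigma_j^2\ge1/2$ for $j\in S$. Rank the indices outside $S$ by decreasing $\sigma_i$, with ties going to the smaller index, and let $\pi_i\ge1$ be the rank of $i$. When $\sigma_i>0$, we claim that
$$
\ell_i:=\mathbb E_Sr_i^2\ge c\min(\sigma_i,\pi_i/n)^3/\sigma_i. \tag{16}
$$

Condition on $y_i=a$, where $0<|a|\le c_1\min(\sigma_i,\pi_i/n)$. If $\varrho_j$ is the correlation of $y_j$ with $y_i$, then $y_j$ is conditionally Gaussian with second moment at least $\sigma_j^2\max(a^2/\sigma_i^2,\,1-\varrho_j^2)$. Any Gaussian $\xi$ with second moment $v^2$, centered or not, satisfies
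$$\mathbb P(|\xi|\ge v)\ge1/7,\qquad\mathbb P(|\xi|\le|a|)\le C|a|/v.$$
So each index ranked before $i$ is preferred to $i$ by $H_s$ with probability at least $1/7$. (A tie has positive probability only if $y_j=\pm y_i$, and then the two tie rules agree.) With probability at least $1/14$, at least $(\pi_i-1)/14$ of these indices are preferred.

The covariance of $y$ given $S$ is a projection, so $\sum_{j\in S}\varrho_j^2\le2$. Thus at most four $j\in S$ have $\varrho_j^2>1/2$, and the expected number of $j\in S$ with $|y_j|\le|a|$ is at most $C(n|a|+\epsilon)$. For small $c_1$, this number is below $\pi_i/14$, hence at most $(\pi_i-1)/14$, except with probability $1/28$. So with probability at least $1/28$, at least $s$ indices are preferred to $i$, and $i$ is dropped. Integrating over $a$ proves (16).

Let $e_i=\|E_{(i,\cdot)}\|$. We have $\sigma_i\le e_i$ for $i\notin S$, and $\mathbb E[\sigma_i^21_{\{i\notin S\}}]\ge pe_i^2/2$. Hence (16) and Cauchy–Schwarz give
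$$
L_{\rm off}\ge c\sum_i\frac{e_i^2}{1+n^3e_i^3},\qquad\sum_ie_i\le C\sqrt{(n+n^3\epsilon^3)L_{\rm off}}. \tag{17}
$$
This proves the first part of (14). In particular $L_{\rm off}\ge cn^{-20}$, so we may omit negligible errors below.

**Entries in the support.** Let $\tau=\max_{i\notin S}\min(\sigma_i,\pi_i/n)$, attained at rank $\pi$. Summing (16) over the ranks in $[\pi/2,\pi]$ gives $\sum_i\ell_i\ge c\max(1,n\tau)\tau^3/\epsilon$. Therefore
$$
\mathbb E\tau^3\le C\epsilon L_{\rm off},\qquad\mathbb E\tau^4\le C\epsilon L_{\rm off}/n. \tag{18}
$$

At most $\lfloor n\tau\rfloor$ indices $i\notin S$ have $\sigma_i>\tau$. Except with negligible probability, the others have $|y_i|\le\lambda\tau$.

Also, except with negligible probability, at least $\lfloor n\tau\rfloor$ indices $j\in S$ have $|y_j|\le\lambda^2\tau$. This is trivial if $n\tau<1$. Otherwise it follows from a Chernoff bound, because the density of $y_S$ is at most twice the standard Gaussian density. Indeed, its covariance is at most $I$ and has determinant at least $1-\epsilon^2$.

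Thus at most $s$ entries exceed $\lambda^2\tau$, and none of them is dropped. For $j\in S$ we obtain $\mathbb E_S|r_j|\le C\lambda^4\tau^2$ and $\mathbb E_Sr_j^2\le C\lambda^6\tau^3$. With (18), the latter proves the second part of (14).

Write $G=G^{\rm on}+G^{\rm off}$ by splitting $r$ between $S$ and its complement. Testing against unit vectors shows that $\|\mathbb E_S\xi z\|\le\lambda\,\mathbb E_S|\xi|$, up to a negligible error, whenever $\mathbb E_S\xi^2\le1$. By (18), each row of $G^{\rm on}$ therefore has norm at most $C\lambda^5\sqrt{\epsilon L_{\rm off}/n}$. With (17), this gives
$$
\|G^{\rm on}\|\le C\lambda^5\sqrt{\epsilon L_{\rm off}},\qquad|\langle G^{\rm on},E\rangle|\le C\lambda^5\sqrt{\epsilon+n^2\epsilon^4}\,L_{\rm off}=o(L_{\rm off}). \tag{19}
$$
Since $\|G^{\rm off}\|^2\le L_{\rm off}$, this completes (14). Since $\langle G^{\rm off},E\rangle=L_{\rm off}$, it also gives $\langle G,E\rangle=(1+o(1))L_{\rm off}$.

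**The second-order term.** Let $Y=(E+E^T)/2=-EE^T/2$. Then $\|Y\|\le\epsilon^2/2$ and $AW=E+Y+EY$. To bound $\langle G,Y\rangle$, define
$$F_{ij}=W_{ij}\,\mathbb P(i\notin S,\ j\in S,\ \sigma_i\le1/n).$$
Row $i$ of $F$ is $\mathbb E[y_iz^T1_{\{i\notin S,\ \sigma_i\le1/n\}}]$.

Fix $S$ and $i\notin S$. If $\sigma_i>1/n$, then (16) gives $\mathbb E_S|r_i|\le n\ell_i+n^{-2}/\sigma_i\le Cn\ell_i$. If $\sigma_i\le1/n$, note that $i$ can be kept only if $\min_{j\in S}|y_j|\le|y_i|$. Hence
$$\mathbb E_S|y_i-r_i|\le\lambda\sigma_i\cdot Cn\lambda\sigma_i\le Cn\lambda^2\ell_i.$$
Summing over rows yields $\|G^{\rm off}-F\|\le Cn\lambda^3L_{\rm off}$. By (14), $\epsilon^5/L_{\rm off}\le C\lambda^{-18}$. Together with (19), these bounds give
$$
\epsilon^2\|G-F\|+\epsilon^3\|G\|=o(L_{\rm off}). \tag{20}
$$

Finally, $\langle F,Y\rangle=\sum_{i<j}(F_{ij}+F_{ji})Y_{ij}$, where $Y_{ij}=(W_{ij}+W_{ji})/2$. A term is nonnegative if $W_{ij}W_{ji}\ge0$. Otherwise $|F_{ij}+F_{ji}|\le|F_{ij}-F_{ji}|$. So $\langle F,Y\rangle\ge-\epsilon^2\|F-F^T\|$. By (20), replacing $F$ by $G$ and adding $\langle G,EY\rangle$ costs $o(L_{\rm off})$. This proves (15). ∎

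*Proof of Theorem II.2.* As in [2, Lemma 1], $\|H_s(W^0z)-z\|\le2\|(W^0-I)z\|$. So $K=\hat{\mathbb E}H_s(W^0z)z^T$ is within $2\epsilon$ of $\hat\Sigma$. Since $W^1$ maximizes $\langle K,\cdot\rangle$ on $\mathbb O(n)$,
$$c\|W^1-I\|^2\le\langle\hat\Sigma,I-W^1\rangle\le\langle\hat\Sigma-K,I-W^1\rangle.$$
Thus $\|W^1-I\|\le C\epsilon$, and it remains to treat orthogonal iterates.

Let $W=I+E$ be such an iterate, with $d=\|E\|\le n^{-1/2}\lambda^{-3}$ and $d_+=\|W^+-I\|$. Since $L$ and $\hat L$ are at most $d^2$, the norms of $\Delta$, $G$ and $\hat G$ are $O(d)$. Put $\Xi=\Delta\hat\Sigma+\hat G$. Lemma 2(b) gives
$$
\langle\Xi,AW^+\rangle=0,\qquad\|\Xi-\Xi^T\|\le Cd\|\Xi\|. \tag{21}
$$

If $d\le n^{-10}$, Lemma 1 gives $\Xi=\theta\Delta+pE+O(d/n)$. The symmetric parts of $\Delta$ and $E$ are $O(d^2)$, so (21) implies $\theta\Delta+pE=O(d/n)$. Hence
$$
d_+\le\Big(\frac{s-1}{n-1}+O(1/n)\Big)d\le(1-\theta_0/2)\,d. \tag{22}
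$$

If $d\ge n^{-10}$, we use $\Xi=\theta\Delta+G+O(n^{-99})$. The second part of (21) gives $\|G-G^T\|\le C\|\Delta\|+Cd\|G\|+O(n^{-99})$. Since $AW^+=AW+A\Delta=E+O(d^2)$, the first part, (15) and (20) give
$$
\theta\langle\Delta,E\rangle\le-L_{\rm off}/3+Cd^2\|\Delta\|.
$$
Expand $d_+^2=\|E+\Delta\|^2$, and bound $Cd^2\|\Delta\|$ by $L_{\rm off}/6+C'd^4\|\Delta\|^2/L_{\rm off}$. Writing $\hat L_+=\hat L(W^+)$, Lemma 2(a) and (14) yield
$$
d_+^2\le d^2-cL_{\rm off}+C(\hat L-\hat L_+)+C\lambda^6d^4(1+nd)\,\frac{\hat L-\hat L_+}{\hat L}. \tag{23}
$$

Start from an iterate at distance $\eta\in[n^{-10},Cn^{-1/2}\lambda^{-4}]$, and sum (23) for as long as $d\in[n^{-10},C_3\eta]$. During this time $\hat L$ is nonincreasing and lies in $[n^{-21},\eta^2]$. So the terms $C(\hat L-\hat L_+)$ sum to at most $C\eta^2$, with $C$ independent of $C_3$. The ratios $(\hat L-\hat L_+)/\hat L$ sum to $O(\lambda)$, so the last terms sum to $o(\eta^2)$.

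For a large constant $C_3$, the distance therefore never exceeds $C_3\eta$, and the values of $L_{\rm off}$ sum to at most $C\eta^2$. By (14), the distance falls below $\max(\eta/2,n^{-10})$ within $C(1+n^3\eta^3)$ iterations. Apply this to successive halvings, and use (22) below $n^{-10}$. For every $j\ge0$, the error is then at most $C\epsilon2^{-j}$ from iteration $C((n\epsilon)^3+j)$ onward. This is the stated bound. ∎

## III. An Example of Slow Convergence

The guarantee in [1] has the form $\|W^t-W^*\|\le q^t\epsilon$, whereas Theorem II.2 allows an initial slow phase when $\epsilon\gg1/n$. A planar rotation shows that such a phase is unavoidable.

**Proposition III.1.** *On the event of Lemma 1, for every $\epsilon\le1$ there is an orthogonal $W^0$ with $\|W^0-W^*\|=\epsilon$ and $\|W^t-W^*\|\ge\epsilon-C\sqrt t/n$ for all $t$.*

*Proof.* Let $W^0$ rotate only the first two coordinates. Then $W^0z$ has at most $s+1$ nonzeros, and at least $s-2$ of them are unchanged Gaussians. Dropping the smallest of these shows that $L(W^0)\le C/n^2$. By Lemmas 1 and 2(a), the squared step lengths sum to at most $C/n^2$. Cauchy–Schwarz bounds the distance traveled in $t$ steps by $C\sqrt t/n$. ∎

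Consequently, a bound $C'q^t\epsilon$ with $C'$ and $q<1$ independent of $n$ can hold throughout a ball only if its radius is $O(1/n)$. By Theorem II.2, such a bound does hold on the ball of radius $1/n$.

## IV. Conclusion

For the Gaussian model of [1] at linear sparsity, we showed that the radius of exact recovery is $n^{-1/2+o(1)}$, and that the radius of uniformly geometric convergence is of order $1/n$. More training data improves neither exponent.

The results are asymptotic. The construction needs a very large $n$, and we did not optimize the sample exponent $C_0$. The trapped initializations are specially chosen, so they are consistent with the success of the random initializations reported in [1]. The subpolynomial gap in (2) and the case $s=o(n)$ remain open.
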